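\documentclass[final,3p,fleqn,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{asm}{Assumption}[section]
\newcommand{\ClN}{\mathcal{N}}
\newcommand{\ClP}{\mathcal{P}}
\newcommand{\ClR}{\mathcal{R}}
\newcommand{\ClS}{\mathcal{S}}
\newcommand{\ClT}{\mathcal{T}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\UE}{\mathrm{UE}}
\newcommand{\mub}{\overline{\mu}}
\newcommand{\beb}{\overline{\beta}}
\newcommand{\dt}{\,\mathrm{d}t}

\begin{document}
\begin{frontmatter}
\title{Limits of partial pricing in corridor problems with heterogeneous commuters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This study asks what share of the first-best welfare gain can be recovered when only $m$ of the $N$ bottlenecks of a corridor are priced. We use the model of Sakai, Akamatsu and Satsukawa, in which commuters differ in the value of schedule delay, under their conditions for the queue replacement principle. Their partial pricing rule charges the no-toll queueing delay at each priced bottleneck. We allow arbitrary time-varying tolls and subsidies instead. With homogeneous commuters, one toll point then supports the system optimum. With heterogeneous commuters, we construct corridors in which no choice of $m$ locations, tolls and equilibrium recovers more than $m/N+\varepsilon$. One construction has the usual linear early and late penalties and $N$ groups. The other has a nonconvex schedule delay cost and only two groups, whose values may be arbitrarily close. The constructions lie in two explicit classes of corridors in which charging the no-toll delays guarantees $m/N$. Hence $m/N$ is the exact worst-case share in both classes. Finally, we give a corridor in which controlling any $N-1$ of the $N$ on-ramps recovers an arbitrarily small share.
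\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

\subsection{Background}
In the bottleneck model of \citet{Vickrey}, a toll equal to the equilibrium queueing delay removes the queue and leaves every trip cost unchanged. \citet{Fu} extended this property to corridors with $N$ tandem bottlenecks. \citet{Sakai24} called it the queue replacement principle (QRP) and proved it, under a slope condition, for commuters with different values of schedule delay. When the QRP holds, pricing all $N$ bottlenecks turns the dynamic user equilibrium (DUE) into the dynamic system optimal (DSO) state. The gain is $G=G_1+\dots+G_N$, where $G_i$ is the total no-toll delay at bottleneck $i$.

A road manager can seldom price every bottleneck. \citet{Sakai24} therefore also studied partial pricing. They showed that charging the first-best tolls on an upstream set $\ClP=\{i,\dots,N\}$ gains $\sum_{j\in\ClP}G_j$, so that this rule reaches the DSO state only when every bottleneck is priced. They analyzed tolls and meters on subsets of the on-ramps in the same manner.

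These policies keep the tolls at their first-best values, and it is not clear how much is lost by doing so. A toll at one bottleneck is paid by all commuters from upstream origins. It can therefore be redesigned to shorten the queues at unpriced bottlenecks as well.

\subsection{Purpose}
This study determines how far such a redesign can improve partial pricing in the worst case. We let the manager choose the toll locations, arbitrary toll functions and the most favorable equilibrium, and we measure the result as a share of $G$.

In part (I), we establish what can be attained. We characterize the sets of bottlenecks on which some tolls support the DSO state. For homogeneous commuters, the most downstream bottleneck alone suffices. We also extend the queue replacement rule to noncontiguous sets in two classes of corridors, called \emph{monotone} and \emph{gentle}. In these classes, $m$ toll points always recover at least $m/N$.

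In part (II), which contains the main results, we show that this guarantee cannot be improved in either class. Origins that are not separated by a toll point face the same toll, and with heterogeneous commuters this can force a queue between them. The difficulty is that arbitrary tolls may oscillate rapidly. Downstream queues can then compress upstream traffic into short platoons, so that different origins pass the same toll point at different moments and pay different prices. Such equilibria need not satisfy the QRP. We control them with two inequalities that hold for every feasible flow through tandem queues.

\subsection{Literature review}
Departure time choice at two successive bottlenecks was analyzed by \citet{Kuwahara} and \citet{Arnott}. \citet{Akamatsu15} gave the formulation for $N$ bottlenecks that we use. The closest results are the partial pricing results of \citet{Fu}, for homogeneous commuters and arbitrary sets, and of \citet[Theorem 4.3]{Sakai24}, for heterogeneous commuters and contiguous upstream sets. Both evaluate the first-best tolls restricted to a subset. The QRP has since been extended to route choice \citep{Sakai25} and to heterogeneous preferred arrival times \citep{Sakai26}. \citet{Shen}, \citet{Frascaria} and \citet{Graf} study tolls that implement optimal or prescribed dynamic flows, with no limit on the number of toll points.

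Second-best analyses of the bottleneck model have mainly considered unpriced parallel alternatives \citep{Braid,Hall} or restricted time profiles \citep{Laih,Jalota}. Limits on the number of toll points are a classical topic in static assignment \citep{Hearn,Verhoef,Harks}. We know of no earlier worst-case bound that covers all time-varying tolls on a limited number of tandem bottlenecks.

We borrow three ideas. The flow formula in part (I) is that of \citet{Fu} and \citet{Sakai24}. Our first construction uses geometric values with inversely proportional masses, as in the equal-revenue examples of pricing theory \citep{Goldberg}. The comparison of two groups' choice conditions is standard in screening \citep{Mussa}.

Under the assumptions of Section~\ref{sec:model}, this study contributes the following.
\begin{description}
\item[(1) Toll points needed for the DSO state.] There is a unique minimal set, and we give it explicitly (Theorem~\ref{thm:firstbest}).
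\item[(2) The share $m/N$ under linear penalties.] For any linear early and late penalties, the worst-case share over monotone corridors is exactly $m/N$. The example uses $N$ groups, and the bound persists if some of the $m$ devices are on-ramp controls (Theorem~\ref{thm:linear}).
\item[(3) The share $m/N$ under arbitrarily small heterogeneity.] For two groups with any distinct values, and general schedule delay costs, the worst-case share over gentle corridors is also exactly $m/N$ (Theorem~\ref{thm:two}).
\item[(4) No guarantee for partial on-ramp control.] With general schedule delay costs, the worst-case share of $N-1$ controlled on-ramps is zero, even for homogeneous commuters (Theorem~\ref{thm:ramp}).
\end{description}

\subsection{Structure of this paper}
Section~\ref{sec:model} describes the model. Sections~\ref{sec:attain} and~\ref{sec:limits} contain parts (I) and (II). Section~\ref{sec:ramp} treats on-ramp-based policies, and Section~\ref{sec:conclusion} concludes. The proofs are collected in the appendix.

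\section{Model settings}\label{sec:model}

\subsection{Networks and commuters}
The corridor has destination $0$ and origins $\ClN=\{1,\dots,N\}$, numbered in the upstream direction. Commuters from origin $i$ pass the bottlenecks $i,i-1,\dots,1$. Each bottleneck is a first-in-first-out point queue. The capacities satisfy $\mu_1>\dots>\mu_N>\mu_{N+1}\equiv0$, and $\mub_i\equiv\mu_i-\mu_{i+1}$. We omit free-flow travel times, which only add a constant to the total cost.

Origin $i$ has $Q_{i,k}\ge0$ commuters of group $k\in\{1,\dots,K\}$, with $Q_i\equiv\sum_kQ_{i,k}>0$. A unit of queueing time costs one. Arrival at the destination at time $t$ costs $\beta^kc(t)$, where $1=\beta^1>\dots>\beta^K>\beta^{K+1}\equiv0$. We write $\beb^k\equiv\beta^k-\beta^{k+1}$. The function $c$ is Lipschitz and piecewise smooth, with $c(0)=0$ and $\dot c>-1$. It is strictly decreasing for $t<0$, strictly increasing for $t>0$, and unbounded in both directions. Integrals without limits are taken over $\mathbb{R}$, and $x^+\equiv\max\{x,0\}$.

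\subsection{Traffic states in a Lagrangian-like coordinate system}
All variables are indexed by the destination arrival time $t$. Let $q_{i,k}(t)$ be the arrival rate of $(i,k)$-commuters and $w_i(t)$ the delay at bottleneck $i$. We put
\[
q_i\equiv\sum_kq_{i,k},\qquad y_i\equiv\sum_{j\ge i}q_j,\qquad W_i\equiv\sum_{j\le i}w_j,\qquad \tau_i(t)\equiv t-W_i(t),
\]
with $W_0\equiv0$. A commuter who arrives at $t$ joins queue $i$ at $\tau_i(t)$ and leaves it at $\tau_{i-1}(t)$.

A \emph{state} consists of Borel functions $q_{i,k}\ge0$ and absolutely continuous functions $w_i\ge0$, all of compact support, such that $\int q_{i,k}\dt=Q_{i,k}$ and, for almost every $t$,
\begin{equation}\label{eq:queue}
\dot\tau_i(t)>0,\qquad y_i(t)\le\mu_i\dot\tau_{i-1}(t)\ \text{ with equality if } w_i(t)>0\qquad\forall i\in\ClN .
\end{equation}
Its total delay and total system cost are
\begin{equation}\label{eq:cost}
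D\equiv\sum_i\int W_iq_i\dt=\sum_i\mu_i\int w_i\dot\tau_{i-1}\dt,\qquad
Z\equiv D+\sum_{i,k}\int\beta^kc\,q_{i,k}\dt .
\end{equation}
Tolls are transfers and do not enter $Z$.

\subsection{The DSO and DUE solutions}
Let $x_{i,k}$ be the level at which the interval $\{t:c(t)\le x_{i,k}\}$ has length $\sum_{l\le k}Q_{i,l}/\mub_i$, with $x_{i,0}=0$. Define the window $\ClT_i\equiv\{c\le x_{i,K}\}$, the slots $\ClS_{i,k}\equiv\{x_{i,k-1}<c\le x_{i,k}\}$, and
\[
U_i(t)\equiv\sum_l\beb^l\bigl(x_{i,l}-c(t)\bigr)^+,\qquad
p_i\equiv U_i-U_{i-1},\qquad
\rho^{\SO}_{i,k}\equiv\sum_{l\ge k}\beb^lx_{i,l},
\]
where $U_0\equiv0$. These quantities satisfy
\begin{equation}\label{eq:slack}
U_i+\beta^kc-\rho^{\SO}_{i,k}=\sum_{l<k}\beb^l(x_{i,l}-c)^++\sum_{l\ge k}\beb^l(c-x_{i,l})^+\ge0,
\end{equation}
with equality when $x_{i,k-1}\le c\le x_{i,k}$.

Every corridor in this paper, including each example, satisfies the following assumption. Part (a) is the absence of false bottlenecks assumed by \citet{Sakai24}. Part (b) is the form of their QRP condition that does not involve the $\beta^k$.
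\begin{asm}\label{asm:regular}
(a) For each $i$, $p_i$ is positive in the interior of $\ClT_i$ and zero elsewhere.
(b) For each $i<N$, we have $\mu_{i+1}/\mu_i-1<\dot c<\mu_i/\mu_{i+1}-1$.
\end{asm}
Part (a) implies $\ClT_1\subseteq\dots\subseteq\ClT_N$. Under this assumption, \citet[Propositions 3.1 and 4.1]{Sakai24} proved two facts. First, the queue-free state of least cost is $q^{\SO}_{i,k}=\mub_i\mathbf{1}_{\ClS_{i,k}}$, and the $p_i$ are its optimal tolls. Second, there is a no-toll equilibrium with $w_i=p_i$ and trip costs $\rho^{\SO}_{i,k}$. We denote the total costs of these two states by $Z^{\SO}$ and $Z^{\UE}$. By \eqref{eq:slack},
\[
Z^{\UE}=\sum_{i,k}Q_{i,k}\rho^{\SO}_{i,k},\qquad
G\equiv Z^{\UE}-Z^{\SO}=\sum_i\mub_i\int U_i\dt=\sum_iG_i,\qquad G_i\equiv\mu_i\int p_i\dt .
\]

\subsection{Formulation of the second-best problem}
The manager prices a set $\ClP\subseteq\ClN$ of bottlenecks and controls a set $\ClR\subseteq\ClN$ of on-ramps.
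\begin{dfn}\label{dfn:eq}
A state is a \emph{$(\ClP,\ClR)$-equilibrium} if there are tolls $\pi_j:\mathbb{R}\to\mathbb{R}$ ($j\in\ClP$) and numbers $\rho_{i,k}$ such that, whenever $i\notin\ClR$ and $Q_{i,k}>0$,
\begin{equation}\label{eq:choice}
W_i(t)+\beta^kc(t)+\Pi_i(t)\ge\rho_{i,k}\quad\forall t,\qquad\text{with equality if } q_{i,k}(t)>0,
\end{equation}
where $\Pi_i\equiv\sum_{j\in\ClP,\,j\le i}\pi_j$. The \emph{recoverable share} $\omega(\ClP,\ClR)$ is the supremum of $(Z^{\UE}-Z)/G$ over all $(\ClP,\ClR)$-equilibria. For $1\le m\le N$, we put $\omega_m\equiv\max_{|\ClP|\le m}\omega(\ClP,\emptyset)$.
\end{dfn}
This definition favors the manager. Tolls may be negative or arbitrarily steep, although they cannot depend on a commuter's group or origin. A toll that depends on the local clock time $\tau_{j-1}(t)$ or $\tau_j(t)$ is a function of $t$ and is therefore included. At a controlled on-ramp, the manager simply dictates the entry times at no cost. Thus, an upper bound on $\omega(\ClP,\ClR)$ applies to every form of pricing and metering on $\ClR$.

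The \emph{block} of $j\in\ClP$ is the set of origins $i\ge j$ for which no bottleneck among $j+1,\dots,i$ is priced. All origins of a block face the same total toll $\Pi_j$.

\section{Gains attainable by partial bottleneck pricing}\label{sec:attain}

\subsection{Toll points that support the DSO state}
\begin{thm}\label{thm:firstbest}
Let $\ClP^*\equiv\{1\}\cup\{i\ge2: p_i\text{ is not constant on }\ClT_{i-1}\}$. The DSO state is a $(\ClP,\emptyset)$-equilibrium if and only if $\ClP\supseteq\ClP^*$. In that case, the tolls can be chosen nonnegative.
\end{thm}
Let $b_i(t)$ equal $\beta^k$ on $\ClS_{i,k}$ and zero elsewhere, and let $b_0\equiv0$. Then $\dot U_i=-b_i\dot c$. Hence bottleneck $i\ge2$ needs no toll exactly when origins $i-1$ and $i$ send the same group at each time in $\ClT_{i-1}$.

For $K=1$, this gives $\ClP^*=\{1\}$, and the single toll $\pi_1=U_N$ recovers the whole gain. Unlike queue replacement, this toll raises the trip costs of downstream commuters. For $K\ge2$ and positive demands $Q_{i,k}$, we have $\ClP^*=\ClN$ unless two adjacent origins have the same ratio $Q_{i,1}/\mub_i$.

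\subsection{Queue replacement on an arbitrary set of bottlenecks}
\begin{dfn}
A corridor is \emph{monotone} if $b_{i-1}(t)\le b_i(t)$ for all $i$ and $t$. It is \emph{gentle} if $|\dot c|<\mub_i/(2N\mu_i)$ for all $i$.
\end{dfn}
In a monotone corridor, of two commuters who arrive together in the DSO state, the one from farther upstream values schedule delay at least as much. Either property removes the contiguity requirement of \citet{Sakai24}.
\begin{pro}\label{pro:guarantee}
(a) In a monotone or gentle corridor, for every $\ClP$, the tolls $\pi_j=p_j$ ($j\in\ClP$) admit an equilibrium with trip costs $\rho^{\SO}_{i,k}$ and $Z=Z^{\UE}-\sum_{j\in\ClP}G_j$. In particular, $\omega_m\ge m/N$.

(b) In a monotone corridor, $\omega(\{1\},\emptyset)\ge\beta^K$.
\end{pro}

\section{Limits of partial bottleneck pricing}\label{sec:limits}
Theorem~\ref{thm:firstbest} leaves open whether a few toll points can always come close to the DSO cost. This section shows that they cannot.

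\subsection{Two inequalities for tandem queues}
The delay $D$ measures each queue with its own clock $\tau_{i-1}$, and tolls can make these clocks run at very different rates. The first lemma bounds the accumulated delay in a single clock.
\begin{lem}\label{lem:area}
In every state and for every $n\in\ClN$,
\[
\tfrac12\max_tW_n(t)^2\le\int W_n\dt=\int W_n\dot\tau_n\dt\le\frac{2ND}{\mu_n}.
\]
\end{lem}
The second lemma limits the effect of platoons. Without queues, we have $y_i\le\mu_i$, so disjoint sets $E_i$ satisfy $\sum_i\mu_i^{-1}\int_{E_i}fy_i\dt\le\int f\dt$ for any $f\ge0$. With queues, this can fail because $\dot\tau_{i-1}$ may be very large on $E_i$. It remains approximately true if the sets are separated by a small margin on one side.
\begin{lem}[Exclusion inequality]\label{lem:excl}
Let $0=h_0<h_1<\dots<h_N$ and $I\subseteq\ClN$. Let $E_i$ ($i\in I$) be Borel sets such that
\begin{equation}\label{eq:margin}
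(t-h_i,t)\cap E_i=\emptyset\qquad\text{for all } j<i \text{ in } I\text{ and all }t\in E_j .
\end{equation}
Let $f$ and $f^*$ be Borel functions with $0\le f\le1$ and $f(t)\le f^*(s)$ whenever $0\le s-t\le h_N$. Then every state satisfies
\[
\sum_{i\in I}\frac1{\mu_i}\int_{E_i}fy_i\dt\le\int f^*\dt+\eta,\qquad
\eta\equiv\sum_{i=2}^N\frac{2ND}{\mu_{i-1}(h_i-h_{i-1})}.
\]
\end{lem}
In our applications, the margin comes from $\dot W_i<1$: a delay that is long at time $t$ was already long shortly before $t$.

\subsection{Linear early and late penalties}
Let $c(t)=\max\{-\gamma^-t,\gamma^+t\}$, and let $T\equiv1/\gamma^-+1/\gamma^+$ be the length of $\{c\le1\}$. For a large $\Lambda$, consider the corridor in which origin $i$ has a single group, whose value of schedule delay is $\lambda_i$:
\begin{equation}\label{eq:exA}
\lambda_i=\Lambda^{i-N},\qquad\mu_i=1/\lambda_i,\qquad Q_i=\mub_iT .
\end{equation}
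All origins have the same window and contribute almost equally to $G$. The proof shows that, up to small errors, each moment of the peak can benefit only one origin of a block. A toll point is therefore worth no more than one origin's contribution.
\begin{thm}\label{thm:linear}
Let $N\ge2$, $0<\gamma^-<1$, $\gamma^+>0$ and $\varepsilon>0$. For all sufficiently large $\Lambda$, the corridor \eqref{eq:exA} satisfies Assumption~\ref{asm:regular}, is monotone, has $|G_i/G-1/N|\le\varepsilon$ for all $i$, and satisfies
\[
\omega(\ClP,\ClR)\le\frac{|\ClP|+|\ClR|}{N}+\varepsilon\qquad\forall\,\ClP,\ClR\subseteq\ClN .
\]
Consequently, the infimum of $\omega_m$ over monotone corridors with $N$ bottlenecks, this function $c$ and any number of groups equals $m/N$.
\end{thm}
In this corridor, the queue replacement tolls are nearly second-best optimal on every set $\ClP$. By Proposition~\ref{pro:guarantee}(b), a monotone example with a small share must have widely dispersed values. The next construction shows that dispersion is unnecessary in general.

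\subsection{Two groups with arbitrarily close values}
Let $K=2$ and $\beta^2=r\in(0,1)$. For a large $\Lambda$ and a small $\zeta>0$, set $\mu_i=\Lambda^{1-i}$, $\kappa=\zeta^5$, $\theta_N=1$, $a_1=0$ and
\[
\theta_{i-1}=\theta_i+\frac1{(1-r)\mu_i},\qquad a_i=a_{i-1}+\frac1{\mu_i}+\zeta\qquad(2\le i\le N).
\]
The schedule delay cost and the levels $x_{i,k}$, which determine the demands, are
\begin{equation}\label{eq:exB}
\begin{aligned}
&c(t)=\kappa\varphi(|t|),\qquad\varphi(x)=\theta_1\min\{x/\zeta,1\}+2x/r+\zeta^{-4}(x-1)^+,\\
&x_{i,1}=\kappa\theta_i,\qquad x_{i,2}=\kappa\bigl(\varphi(1)+a_i/r\bigr).
\end{aligned}
\end{equation}
The last term of $\varphi$ confines almost all arrivals to $[-1,1]$, where the demand just fills the capacity. Group $1$ is small and uses the narrow valley of $c$ around $t=0$. It extends farther up the sides of this valley at origin $i-1$ than at origin $i$. If both origins face the same toll, this difference forces a queue at bottleneck $i$ whenever group $2$ of origin $i-1$ travels.
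\begin{thm}\label{thm:two}
Let $N\ge2$, $0<r<1$ and $\varepsilon>0$. If $\Lambda$ is sufficiently large and then $\zeta$ is sufficiently small, the corridor \eqref{eq:exB} satisfies Assumption~\ref{asm:regular}, is gentle, has $|G_i/G-1/N|\le\varepsilon$ for all $i$, and satisfies
\[
\omega(\ClP,\emptyset)\le\frac{|\ClP|}{N}+\varepsilon\qquad\forall\,\ClP\subseteq\ClN .
\]
Consequently, for each $r<1$, the infimum of $\omega_m$ over gentle corridors with $N$ bottlenecks, values $(1,r)$ and any admissible $c$ equals $m/N$.
\end{thm}
The worst-case performance of one toll point is thus discontinuous at homogeneity. It recovers the whole gain at $r=1$, but can guarantee only the share $1/N$ at every $r<1$.

\section{Application to on-ramp-based policies}\label{sec:ramp}

\subsection{Partial implementation policies}
Pricing all on-ramps attains the DSO cost \citep[Theorem 5.1]{Sakai24}. That study also suggests that on-ramp pricing may be easier to implement partially than bottleneck pricing. In terms of worst-case gain, however, partial on-ramp control is the weaker instrument.
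\begin{thm}\label{thm:ramp}
For every $N\ge2$ and $\varepsilon>0$, there is a monotone and gentle corridor with $K=1$ and a convex, piecewise linear $c$ such that $\omega(\emptyset,\ClR)\le\varepsilon$ for every $\ClR\ne\ClN$.
\end{thm}
In the example, the peak period has no spare capacity. The commuters of a single uncontrolled origin, however few, then compete for the best arrival times until the mainline queue is restored. In the same corridor, one toll at bottleneck $1$ supports the DSO state by Theorem~\ref{thm:firstbest}.

\subsection{Comparison of policies}
Table~\ref{tab:comparison} collects the results. In each row, the locations, the tolls and the equilibrium are chosen optimally.
\begin{table}[ht]
\centering
\caption{Worst-case recoverable shares with $N$ bottlenecks under Assumption~\ref{asm:regular}.}\label{tab:comparison}
\begin{tabular}{llll}
\hline
Corridors & Instruments & Share & Result\\
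\hline
$K=1$ & one bottleneck toll & DSO attained & Theorem~\ref{thm:firstbest}\\
Monotone, given $\beta^K$ & one bottleneck toll & at least $\beta^K$ & Proposition~\ref{pro:guarantee}\\
Monotone, linear penalties & $m$ bottleneck tolls or on-ramps & exactly $m/N$ & Theorem~\ref{thm:linear}\\
Gentle, $K=2$, given $\beta^2<1$ & $m$ bottleneck tolls & exactly $m/N$ & Theorem~\ref{thm:two}\\
$K=1$ & $N-1$ on-ramps & exactly $0$ & Theorem~\ref{thm:ramp}\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
This study examined how far partial pricing can be improved by optimizing the tolls. For homogeneous commuters, one toll point can replace all $N$. For heterogeneous commuters, $m$ toll points cannot guarantee more than the share $m/N$. In monotone and gentle corridors, this share is achieved by charging the no-toll delays at the $m$ bottlenecks with the largest total delay, a rule that raises nobody's trip cost.

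The examples are extreme and do not describe typical corridors. Those of Section~\ref{sec:limits} have widely separated capacities, and those of Theorems~\ref{thm:two} and~\ref{thm:ramp} have a relatively steep penalty outside the peak. Two questions remain open. The first is the worst-case share under linear penalties when the number of groups is fixed and $N$ grows. The second is whether $m/N$ can be guaranteed in corridors that satisfy Assumption~\ref{asm:regular} but are neither monotone nor gentle.

\appendix
\renewcommand{\thelem}{\Alph{section}.\arabic{lem}}

\section{List of notations}
\begin{tabular}{ll}
\hline
$q_{i,k}$, $q_i$, $y_i$ & Arrival rates of $(i,k)$-commuters, of origin $i$, and of all users of bottleneck $i$\\
$w_i$, $W_i$, $\tau_i$ & Delay at bottleneck $i$, delay from origin $i$, and time of joining queue $i$\\
$x_{i,k}$, $\ClS_{i,k}$, $\ClT_i$ & Cost levels, slots and windows of the DSO state\\
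$b_i$ & Value of schedule delay of the group that origin $i$ sends in the DSO state\\
$p_i$, $U_i$ & First-best toll at bottleneck $i$ and its total from origin $i$\\
$\pi_i$, $\Pi_i$ & Arbitrary toll at bottleneck $i$ and its total from origin $i$\\
$D$, $Z$, $G$ & Total delay, total system cost and first-best gain\\
$\ClP$, $\ClR$, $\omega$ & Priced bottlenecks, controlled on-ramps and recoverable share\\
\hline
\end{tabular}

\section{Proofs of propositions}

\subsection{Proof of Theorem~\ref{thm:firstbest}}
\emph{Necessity.} Suppose that $q^{\SO}$ and $w=0$ satisfy \eqref{eq:choice}. Fix an origin $i$. By \eqref{eq:slack}, on each nonempty slot $\ClS_{i,k}$ the function $\Pi_i-U_i$ equals the constant $e_k\equiv\rho_{i,k}-\rho^{\SO}_{i,k}$. Let $\ClS_{i,k}$ and $\ClS_{i,l}$ be adjacent nonempty slots. For $t\in\ClS_{i,l}$, the inequality in \eqref{eq:choice} for group $k$ reads
\[
e_l+\bigl[U_i(t)+\beta^kc(t)-\rho^{\SO}_{i,k}\bigr]\ge e_k .
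\]
The bracket tends to zero as $t$ approaches the common boundary of the slots. Hence $e_l\ge e_k$, and by symmetry $e_l=e_k$. Thus $\Pi_i-U_i$ is constant on $\ClT_i\setminus\{0\}$.

Since $U_1$ is not constant there, we have $1\in\ClP$. If $i\ge2$ and $i\notin\ClP$, then $\Pi_i=\Pi_{i-1}$. The continuous function $p_i=U_i-U_{i-1}$ is then constant on $\ClT_{i-1}$, so $i\notin\ClP^*$.

\emph{Sufficiency.} Form the blocks of $\ClP^*$. At $j\in\ClP^*$, charge the sum of the $p_l$ over the block of $j$, and charge nothing elsewhere. Then $\Pi_i=U_n$, where $n$ is the last origin in the block of $i$. The difference $U_n-U_i=\sum_{i<l\le n}p_l$ is constant on $\ClT_i$. If $Q_{i,k}>0$, the trip cost $U_n+\beta^kc$ is therefore a convex function of $c$ that is constant on the nondegenerate interval $[x_{i,k-1},x_{i,k}]$. It is minimal there, which is \eqref{eq:choice}. \qed

\subsection{Proof of Proposition~\ref{pro:guarantee}}
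We first construct states with prescribed delays.
\begin{lem}\label{lem:construct}
Let each $w_i\ge0$ be a continuous piecewise linear function of $c(t)$ that vanishes outside $\ClT_i$. Write $\dot W_i=-s_i\dot c$, where $s_i$ is a step function of $c$ and $s_0=0$. Suppose that either $0\le s_1\le\dots\le s_N\le1$, or the corridor is gentle and $|s_i|\le N$ for all $i$. Then
\[
q_{i,k}=\bigl(\mu_i\dot\tau_{i-1}-\mu_{i+1}\dot\tau_i\bigr)\mathbf{1}_{\ClS_{i,k}}
\]
defines a state, and $Z-Z^{\SO}=\sum_i\mub_i\int W_i\dt=\sum_i\mu_i\int w_i\dt$.
\end{lem}
\begin{proof}
In both cases, $\dot\tau_i=1+s_i\dot c>0$. The rate in parentheses equals $\mub_i+(\mu_is_{i-1}-\mu_{i+1}s_i)\dot c$. In the gentle case, it is at least $\mub_i-2N\mu_i|\dot c|>0$. In the other case, it is at least $\mub_i-\mu_{i+1}\dot c>0$ where $\dot c\ge0$. Where $\dot c<0$, we have $\dot\tau_i\le\dot\tau_{i-1}$, so the rate is at least $\mub_i\dot\tau_{i-1}>0$.

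The windows are nested, so the rates telescope to $y_i=\mu_i\dot\tau_{i-1}$ on $\ClT_i$. If $t\notin\ClT_i$, let $l>i$ be the first index with $t\in\ClT_l$, or $l=N+1$ if there is none. Then $W_{l-1}$ vanishes near $t$, and $y_i=\mu_l<\mu_i=\mu_i\dot\tau_{i-1}$. This proves \eqref{eq:queue}.

For every bounded Borel function $g$ of compact support, $\int g(c)\dot c\dt=0$, because the early and late parts cancel. Hence $\int g(c)q_{i,k}\dt=\int g(c)q^{\SO}_{i,k}\dt$. Taking $g=1$ on the slot gives the demand condition. Taking $g(c)=\beta^kc+W_i$ on the slot gives the formula for $Z$.
\end{proof}

For (a), take $w_j=0$ for $j\in\ClP$ and $w_j=p_j$ otherwise. Then $s_i=\sum_{j\le i,\,j\notin\ClP}(b_j-b_{j-1})$, so $|s_i|\le N$. In a monotone corridor, we also have $0\le s_{i-1}\le s_i\le b_i\le1$. Lemma~\ref{lem:construct} gives a state with $Z=Z^{\SO}+\sum_{j\notin\ClP}G_j$. Since $W_i+\Pi_i=U_i$, condition \eqref{eq:choice} follows from \eqref{eq:slack}. Choosing the $m$ largest $G_j$ yields $\omega_m\ge m/N$.

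For (b), take $W_i=U_i-\beta^K(x_{i,K}-c)^+$ and $\pi_1=\beta^K(x_{N,K}-c)^+$. Then $s_i=(b_i-\beta^K)^+$ is nondecreasing in $i$ and at most $(1-\beta^K)b_i$. Integrating over the levels above $c(t)$ gives $w_i\ge0$ and $W_i\le(1-\beta^K)U_i$. Lemma~\ref{lem:construct} gives a state with $Z-Z^{\SO}\le(1-\beta^K)G$. Since $W_i=\sum_{l<K}\beb^l(x_{i,l}-c)^+$, the trip cost $W_i+\beta^kc+\pi_1$ is convex in $c$. It is constant on $\ClS_{i,k}$, so \eqref{eq:choice} holds. \qed

\subsection{Proof of Lemma~\ref{lem:area}}
Since $\dot W_n<1$, we have
\begin{equation}\label{eq:oneside}
W_n(t-s)\ge W_n(t)-s\qquad\forall s\ge0 .
\end{equation}
Integrating over $0\le s\le W_n(t)$ gives the first inequality.

For $0\le l\le n$, define
\[
A(l,n)\equiv\int(\tau_l-\tau_n)\dot\tau_l\dt=\int(\tau_l-\tau_n)\dot\tau_n\dt .
\]
The two integrals agree because their integrands differ by the derivative of $(\tau_l-\tau_n)^2/2$, which has compact support. The case $l=0$ is the equality in the lemma. We claim that
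\begin{equation}\label{eq:triangle}
A(l,n)\le2\bigl(A(l,j)+A(j,n)\bigr)\qquad(l\le j\le n).
\end{equation}
Put $u=\tau_l-\tau_j\ge0$ and $v=\tau_j-\tau_n\ge0$. Then
\[
A(l,j)+A(j,n)=\int(u+v)\dot\tau_j\dt,\qquad A(l,n)=\int(u+v)\dot\tau_j\dt+\int v\dot u\dt .
\]
The function $\Phi=\frac12u^2-\frac12\bigl((v-u)^+\bigr)^2$ is absolutely continuous and has compact support. Because $-\dot u\le\dot\tau_j$ and $\dot v\le\dot\tau_j$, we have, almost everywhere,
\[
v\dot u-\dot\Phi=-(u-v)^+\dot u+(v-u)^+\dot v\le|u-v|\,\dot\tau_j\le(u+v)\dot\tau_j .
\]
Integration proves \eqref{eq:triangle}. Repeatedly halving the index range and using \eqref{eq:cost}, we obtain
\[
A(0,n)\le2^{\lceil\log_2n\rceil}\sum_{j\le n}A(j-1,j)\le\frac{2N}{\mu_n}\sum_{j\le n}\mu_j\int w_j\dot\tau_{j-1}\dt\le\frac{2ND}{\mu_n}.
\]
This is the last inequality of the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:excl}}
Let $E_i'\equiv\{t\in E_i:W_{i-1}(t)<h_i-h_{i-1}\}$. For $i=1$, we have $E_1'=E_1$. For $i\ge2$, \eqref{eq:queue} and Lemma~\ref{lem:area} give
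\[
\frac1{\mu_i}\int_{E_i\setminus E_i'}fy_i\dt\le\frac{\int W_{i-1}\dot\tau_{i-1}\dt}{h_i-h_{i-1}}\le\frac{2ND}{\mu_{i-1}(h_i-h_{i-1})}.
\]
These terms sum to at most $\eta$.

The map $\chi_i\equiv\tau_{i-1}+h_i$ is an absolutely continuous increasing homeomorphism of $\mathbb{R}$, and $\chi_i(t)-t\in(h_{i-1},h_i]$ for $t\in E_i'$. We show that the Borel sets $F_i\equiv\chi_i(E_i')$ are pairwise disjoint. Suppose that $\chi_j(t)=\chi_i(t')$ with $j<i$, $t\in E_j'$ and $t'\in E_i'$. Then
\[
t-t'=\bigl(\chi_i(t')-t'\bigr)-\bigl(\chi_j(t)-t\bigr)\in(h_{i-1}-h_j,\;h_i-h_{j-1})\subseteq(0,h_i),
\]
which contradicts \eqref{eq:margin}. Finally, a change of variables gives
\[
\frac1{\mu_i}\int_{E_i'}fy_i\dt\le\int_{E_i'}f^*(\chi_i)\dot\chi_i\dt=\int_{F_i}f^*\dt .
\]
Summing over the disjoint sets $F_i$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}
Put $\delta=\Lambda^{-1/2}$ and $L=\max\{\gamma^-,\gamma^+\}$. Constants in $O(\cdot)$ depend only on $N$ and $\gamma^\pm$.

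In the corridor \eqref{eq:exA}, we have $\ClT_i=\{c\le1\}$ and $U_i=\lambda_i(1-c)^+$. Thus Assumption~\ref{asm:regular}(a) holds and the corridor is monotone. Part (b) of the assumption holds once $\gamma^-<1-1/\Lambda$ and $\gamma^+<\Lambda-1$. Moreover, $G_1=T/2$, $G_i=(1-1/\Lambda)T/2$ for $i\ge2$, and $Z^{\UE}=\sum_i\lambda_iQ_i\le NT$.

Consider a $(\ClP,\ClR)$-equilibrium. We may assume that $Z\le Z^{\UE}$, so that $D\le NT$. We drop the group index and define
\[
z_i(t)\equiv c(t)+\frac{W_i(t)}{\lambda_i},\qquad\Delta_i\equiv\frac1{\mu_i}\int(1-z_i)q_i\dt .
\]
Since $\lambda_i=1/\mu_i$, we have $Z^{\UE}-Z=\sum_i\Delta_i$. We use Lemma~\ref{lem:excl} with $h_i=\delta\lambda_i$. Then $h_N=\delta$ and $\eta\le2N^3T/(\delta(\Lambda-1))=O(\delta)$.

\emph{Step 1: every origin uses an expensive arrival time.}
Let $\xi\equiv1/\Lambda+2(\delta+\eta)/T=O(\delta)$, which is less than one for large $\Lambda$. Apply Lemma~\ref{lem:excl} with $I=\{i\}$ and $E_i=\mathbb{R}$. Take for $f$ the indicator of the interval $\{c\le1-\xi\}$, and for $f^*$ the indicator of this interval extended by $\delta$ to the right. This gives
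\[
\frac1{\mu_i}\int_{\{c\le1-\xi\}}q_i\dt\le(1-\xi)T+\delta+\eta<(1-1/\Lambda)T\le\frac{Q_i}{\mu_i}.
\]
Hence there is a time $t_i$ with $q_i(t_i)>0$ and $c(t_i)>1-\xi$.

\emph{Step 2: uncontrolled origins that pass no toll point.}
For such an origin, \eqref{eq:choice} gives $z_i(t)=z_i(t_i)>1-\xi$ wherever $q_i(t)>0$. Therefore $\Delta_i\le\xi T$.

\emph{Step 3: uncontrolled origins in a common block.}
Let $j<i$ be two such origins, and let $\Pi$ be their common toll. Evaluating \eqref{eq:choice} for both origins at $t_i$ and using $W_i\ge W_j$, we obtain $\rho_i-\rho_j\ge(\lambda_i-\lambda_j)c(t_i)$. If $q_j(t)>0$, then $\Pi(t)\le\rho_j$, and hence
\[
z_i(t)\ge\frac{\rho_i-\Pi(t)}{\lambda_i}\ge(1-1/\Lambda)(1-\xi)\ge1-2\xi .
\]
By \eqref{eq:oneside}, it follows that $z_i\ge1-\xi'$ on $(t-h_i,t)$, where $\xi'\equiv2\xi+(1+L)\delta$. Thus the sets
\[
E_i\equiv\{t:q_i(t)>0,\ z_i(t)<1-\xi'\}
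\]
satisfy \eqref{eq:margin} when $I$ is the set of uncontrolled origins of a block.

\emph{Step 4: summation.}
Let $I$ be either such a set or a single origin of $\ClR$. In the latter case, \eqref{eq:margin} is vacuous. We have $1-z_i\le(1-c)^+$ everywhere, and $1-z_i\le\xi'$ at the times outside $E_i$ at which $q_i>0$. Lemma~\ref{lem:excl} with $f=(1-c)^+$ and $f^*=(1+L\delta-c)^+$ therefore gives
\[
\sum_{i\in I}\Delta_i\le N\xi'T+\sum_{i\in I}\frac1{\mu_i}\int_{E_i}fy_i\dt\le N\xi'T+(1+L\delta)^2\frac T2+\eta=\frac T2+O(\delta).
\]
There are $|\ClP|+|\ClR|$ such sets $I$, and Step 2 covers the remaining origins. Hence $Z^{\UE}-Z\le(|\ClP|+|\ClR|)T/2+O(\delta)$. Dividing by $G=NT/2+O(\delta^2)$ proves the bound. The value of the infimum follows from this bound and Proposition~\ref{pro:guarantee}(a). \qed

\subsection{Proof of Theorem~\ref{thm:two}}
We first show that a steep penalty outside the peak determines the flows on a coarse time scale.
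\begin{lem}\label{lem:rigid}
Fix the capacities and the $\beta^k$, and let $\zeta\to0$ with $\kappa=\zeta^5$. Suppose that $c(t)\ge\kappa\zeta^{-4}(|t|-1)^+$ and $Q_i=2\mub_i+O(\zeta^2)$. Then every state with $Z=O(\kappa)$ satisfies $\max_tW_N(t)=O(\zeta^2)$ and
\[
\int_Jq_i\dt=\mub_i|J|+O(\zeta^2),
\]
uniformly over intervals $J\subseteq[-1,1]$. In particular, only $O(\zeta^2)$ commuters arrive outside $[-1,1]$.
\end{lem}
\begin{proof}
Lemma~\ref{lem:area} gives $\max W_N=O(\sqrt\kappa)=O(\zeta^2)$. By \eqref{eq:queue}, every bounded interval $J$ satisfies $\int_Jy_i\dt\le\mu_i|J|+O(\zeta^2)$. A commuter with $|t|>1+\zeta^2$ incurs a cost of at least $\beta^K\kappa\zeta^{-2}$, so there are $O(\zeta^2)$ such commuters. Now let $J\subseteq[-1,1]$. Apply the upper bound to the two intervals that form $[-1-\zeta^2,1+\zeta^2]\setminus J$, and subtract from $\int y_i\dt=2\mu_i+O(\zeta^2)$. This gives $\int_Jy_i\dt=\mu_i|J|+O(\zeta^2)$. The claim follows from $q_i=y_i-y_{i+1}$.
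\end{proof}

Fix $\Lambda>4$ and put $\delta=\Lambda^{-1/2}$. Constants in $O(\cdot)$ may depend on $N$, $r$ and $\Lambda$, but not on $\zeta$, the tolls or the state.

\emph{Step 1: properties of the corridor.}
The numbers $\theta_i$ and $\varphi(1)=\theta_1+2/r$ do not depend on $\zeta$. We have $Q_{i,1}=2\mub_i\varphi^{-1}(\theta_i)$ with $0<\varphi^{-1}(\theta_i)<\zeta$. The window $\ClT_i$ contains $[-1,1]$ and has length $2+O(\zeta^4)$. Writing $\varphi$ for $\varphi(|t|)$, we have
\[
U_i/\kappa=(1-r)(\theta_i-\varphi)^++\bigl(r\varphi(1)+a_i-r\varphi\bigr)^+ .
\]
For $i\ge2$ and $|t|\le1$, this gives
\[
p_i/\kappa=1/\mu_i+\zeta-(1-r)\bigl[(\theta_{i-1}-\varphi)^+-(\theta_i-\varphi)^+\bigr].
\]
The subtracted term lies in $[0,1/\mu_i]$ and vanishes for $|t|\ge\zeta$. For $|t|>1$, only the second term of $U_i$ remains, and $a_i>a_{i-1}$. Hence Assumption~\ref{asm:regular}(a) holds, and $G_i=\kappa(2+O(\zeta))$ for $i\ge2$. The same estimate holds for $G_1$, because $p_1=2\kappa(1-|t|)$ for $\zeta\le|t|\le1$. Since $|\dot c|=O(\zeta)$, the corridor is gentle and satisfies Assumption~\ref{asm:regular}(b) for small $\zeta$. Finally, $Z^{\UE}=O(\kappa)$.

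Consider a $(\ClP,\emptyset)$-equilibrium. We may assume that $Z\le Z^{\UE}$, so Lemma~\ref{lem:rigid} applies.

\emph{Step 2: reduction to the total delay.}
By \eqref{eq:slack}, \eqref{eq:queue} and an integration by parts,
\[
Z-D\ge Z^{\UE}-\sum_i\int p_iy_i\dt\ge Z^{\UE}-\sum_i\mu_i\int p_i\dot\tau_{i-1}\dt=Z^{\SO}-\sum_i\mu_i\int\dot p_iW_{i-1}\dt .
\]
We have $\int|\dot p_i|\dt\le2U_i(0)+2U_{i-1}(0)=O(\kappa)$ and $W_{i-1}=O(\zeta^2)$. Therefore
\begin{equation}\label{eq:gainD}
0\le Z^{\UE}-Z\le G-D+O(\kappa\zeta^2).
\end{equation}
In particular, $D\le3N\kappa$ for small $\zeta$.

\emph{Step 3: the boundary between the groups.}
Define $X_i$ by $\rho_{i,1}-\rho_{i,2}=(1-r)\kappa X_i$. Comparing \eqref{eq:choice} for the two groups shows that $\varphi(|t|)\le X_i$ if $q_{i,1}(t)>0$, and $\varphi(|t|)\ge X_i$ if $q_{i,2}(t)>0$. Thus exactly $Q_{i,1}=2\mub_i\varphi^{-1}(\theta_i)$ commuters of origin $i$ arrive with $|t|\le\varphi^{-1}(X_i)$. For small $\zeta$, Lemma~\ref{lem:rigid} first excludes $\varphi^{-1}(X_i)\ge1$ and then gives $\varphi^{-1}(X_i)=\varphi^{-1}(\theta_i)+O(\zeta^2)$. The slope of $\varphi$ on $[0,1]$ is $O(1/\zeta)$, so $X_i=\theta_i+O(\zeta)$.

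\emph{Step 4: an unpriced bottleneck $i\ge2$.}
Here $\Pi_i=\Pi_{i-1}$. Evaluating \eqref{eq:choice} at a time used by $(i,1)$-commuters gives $\rho_{i,1}\ge\rho_{i-1,1}$. At any time $t$ with $q_{i-1,2}(t)>0$, condition \eqref{eq:choice} then yields, for small $\zeta$,
\[
w_i(t)\ge\rho_{i,2}-\rho_{i-1,2}\ge(1-r)\kappa(X_{i-1}-X_i)=\kappa\bigl(1/\mu_i+O(\zeta)\bigr)\ge(1-\delta)\kappa/\mu_i .
\]
Set $h_j=\delta\kappa/\mu_j$ for $j\in\ClN$, $I=\{i-1,i\}$, and
\[
E_{i-1}=\{t:q_{i-1,2}(t)>0\},\qquad E_i=\{t:W_i(t)<(1-2\delta)\kappa/\mu_i\}.
\]
Condition \eqref{eq:margin} holds by \eqref{eq:oneside}, and $\eta\le6N^3/(\delta(\Lambda-1))\le12N^3\delta$. Apply Lemma~\ref{lem:excl} with $f=\mathbf{1}_{[-1,1]}$ and $f^*=\mathbf{1}_{[-1,1+h_N]}$. By Lemma~\ref{lem:rigid}, the term of index $i-1$ is at least $(Q_{i-1,2}-O(\zeta^2))/\mu_{i-1}=2-2\delta^2-O(\zeta)$. Hence
\[
\frac1{\mu_i}\int_{E_i\cap[-1,1]}q_i\dt\le2\delta^2+12N^3\delta+O(\zeta).
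\]
At least $\mu_i(2-2\delta^2-O(\zeta^2))$ commuters of origin $i$ arrive in $[-1,1]$. Those outside $E_i$ wait at least $(1-2\delta)\kappa/\mu_i$. Therefore
\begin{equation}\label{eq:delay}
\int W_iq_i\dt\ge(1-2\delta)\kappa\bigl(2-4\delta^2-12N^3\delta-O(\zeta)\bigr)\ge\kappa\bigl(2-20N^3\delta-O(\zeta)\bigr).
\end{equation}

\emph{Step 5: bottleneck $1$ is unpriced.}
By Lemma~\ref{lem:rigid}, some commuters of origin $1$ arrive in $[1-\zeta,1]$. By Step 3, they belong to group $2$. Since $\Pi_1=0$, we have $\rho_{1,2}\ge r\kappa\varphi(1-\zeta)$, and \eqref{eq:choice} gives
\[
w_1(t)\ge\rho_{1,2}-rc(t)\ge2\kappa(1-|t|-\zeta)\qquad(|t|\le1).
\]
Applying Lemma~\ref{lem:rigid} to the intervals $[-s,s]$ and integrating over $0\le s\le1$ yields $\int(1-|t|)^+q_1\dt=\mub_1+O(\zeta^2)$. As $\mub_1=1-\delta^2$, the final bound in \eqref{eq:delay} also holds for $i=1$.

\emph{Step 6: summation.}
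Summing over $i\notin\ClP$ gives $D\ge(N-|\ClP|)\kappa(2-20N^3\delta-O(\zeta))$. Combining this with \eqref{eq:gainD} and $G=\kappa(2N+O(\zeta))$, we obtain
\[
\omega(\ClP,\emptyset)\le\frac{|\ClP|}N+10N^3\delta+O(\zeta).
\]
Choose $\Lambda$ with $10N^3\delta\le\varepsilon/2$, and then choose $\zeta$ sufficiently small. The value of the infimum follows from this bound and Proposition~\ref{pro:guarantee}(a). \qed

\subsection{Proof of Theorem~\ref{thm:ramp}}
Fix $\nu=\varepsilon/(4N)$. For a small $\zeta$ and $\kappa=\zeta^5$, set
\[
\mu_i=1+(N-i)\nu,\qquad c(t)=\kappa\bigl(|t|+\zeta^{-4}(|t|-1)^+\bigr),\qquad x_{i,1}=\kappa\bigl(1+(i-1)\zeta\bigr).
\]
The levels increase strictly and $|\dot c|=O(\zeta)$. For small $\zeta$, the corridor therefore satisfies Assumption~\ref{asm:regular} and is monotone and gentle. We have $Q_i=2\mub_i+O(\zeta^5)$, $Q_N\ge2$, $Z^{\UE}=\kappa(2\mu_1+O(\zeta))$ and $G\ge G_1=\kappa\mu_1\ge\kappa$.

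Consider an $(\emptyset,\ClR)$-equilibrium with $Z\le Z^{\UE}$, and take $i\notin\ClR$. By Lemma~\ref{lem:rigid}, some commuters of origin $i$ arrive in $[1-\zeta,1]$, so $\rho_{i,1}\ge\kappa(1-\zeta)$. By \eqref{eq:choice},
\[
W_N(t)+c(t)\ge W_i(t)+c(t)\ge\kappa(1-\zeta)\qquad\forall t .
\]
The commuters of origin $N$ alone thus contribute at least $2\kappa(1-\zeta)$ to $Z$. Hence $(Z^{\UE}-Z)/G\le2(N-1)\nu+O(\zeta)$, which is at most $\varepsilon$ for small $\zeta$. \qed

\end{document}
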